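\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\capt}{\operatorname{cap}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\PNP}{\mathrm{P}=\mathrm{NP}}
\newcommand{\seeapp}{\begin{proof}See Appendix~\ref{app}.\end{proof}}

\title{Hardness of Approximating Balanced Sign-Flip Supports\\ in Two-Way Fixed-Effect Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact sign-flip inference in a two-way fixed-effect regression begins by dividing the $n$ observations into disjoint supports. These should retain most of the identifying variation, and none should dominate. Halkiewicz (2026) asks how well the best such division can be approximated. This paper proves worst-case lower bounds that already hold for two-period panels with a binary treatment. For every fixed bound $\tau\in(0,1)$, $\tau\ne1/2$, on the largest share of a support, the optimal capture ratio is NP-hard to approximate within $n^{1-\gamma}$ for any $\gamma>0$. For suitable $\tau$, a polynomial gap survives any given constant-factor relaxation of the bound. Moreover, unless $\PNP$, for every polynomial-time rule and every $\epsilon>0$ there are designs on which a balanced cycle packing has Pitman efficiency one, while the rule either captures at most $\epsilon$ or gives one support a non-vanishing share. Cycle packing without a balance constraint has no constant-factor approximation unless $\PNP$, but minimum-cost flows approximate it within $O(\log n)$.
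\end{abstract}

\section{Introduction}

On a public worker--firm network with a match-level treatment, the cycle packing of \citet{H} retains $51\%$ of the identifying variation. Using one contrast per biconnected block retains all of it, but then a single contrast carries $93.7\%$. A sign-flip test needs both high capture and several signs of comparable weight, so one would like to cut the large block into balanced pieces at the smallest possible loss. This paper shows that, unless $\PNP$, no efficient algorithm can guarantee to come close to that optimum.

Consider the model
\begin{equation}\label{eq:model}
Y_i=x_i\beta+d_i'\psi+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $d_i$ holds worker and firm dummies and the errors are independent and symmetric. Building on \citet{Pouliot}, \citet{H} residualizes the treatment separately on disjoint sets of observations and flips the signs of the resulting scores. Every choice of sets gives an exact test. The choice determines power through two numbers: the fraction $\kappa$ of the identifying variation that is retained, and the largest share $\theta$ of the retained variation held by one set. The \emph{splitting problem} is to maximize $\kappa$ subject to $\theta\le\tau$. Its approximability is the first open problem listed in that paper.

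We give two lower bounds. The first concerns a fixed number of supports (Theorem~\ref{thm:few}). It is NP-hard to tell a design that splits almost losslessly into six equal parts from one in which, however it is split, everything outside three parts has capture at most $n^{-1+\gamma}$. Six signs suffice for a two-sided $5\%$ test and three do not. Unless $\PNP$, the test chosen by a polynomial-time rule therefore needs, on some designs, an effect nearly $\sqrt n$ times larger than the best sign-flip test needs. If the rule may exceed the balance bound by a factor smaller than an integer $k$, the gap in capture is still $n^{1/(k-1)-\gamma}$ for suitable $\tau$.

The second bound concerns the diffuse regime, where $\theta\to0$ and $\kappa$ is a Pitman efficiency (Theorem~\ref{thm:many}). Fix a small $\tau$ and any $N\ge1/\tau$. Even when $N$ equal cycles capture almost everything, it is NP-hard to find supports with $\theta\le\tau$ that capture more than a constant multiple of $\{\log(1/\tau)\}^{-1/3}$. Since $N$ is arbitrary, giving up balance by a large factor does not restore a constant efficiency guarantee.

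Both bounds come from one construction (Section~\ref{sec:designs}). The treatment variation sits on $N$ rings of very different lengths. Where two rings meet we insert a switch that encodes a Boolean formula. If the formula is satisfiable, the rings pass each other without sharing an observation. If it is not, they must join the same support, or one must take a detour. Detours either add too much noise or use up too much of the graph.

\paragraph{What is new.} The objective and its statistical meaning are due to \citet{H}. Placing a hard two-path instance at every crossing is a device of \citet{GKRSY}, and using large girth to make unintended routes expensive is a device of \citet{AZ}. The contribution is to make such a reduction work for capture, where no terminal pairs are prescribed and a support may be an arbitrary subgraph. This requires the separation of length scales in Lemma~\ref{lem:scale} and a bound on what merged supports can gain. Proposition~\ref{prop:alg} adds a logarithmic guarantee for cycle packing.

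\section{Background on the splitting problem}

The observations are the edges of a bipartite multigraph $G$ on workers and firms, and $D$ is the matrix of dummies. For a set $A$ of observations put
\[
\mathcal Z_A=\{q\in\mathbb R^n: q'D=0,\ \operatorname{supp}(q)\subseteq A\},
\qquad V(A)=\|\Pi_{\mathcal Z_A}x\|^2 .
\]
Write $V_n$ for the value of $V$ on the full sample. A \emph{support system} is a family of disjoint sets $A_1,\ldots,A_C$. Its capture ratio and largest share are
\[
\kappa=\frac{\sum_cV(A_c)}{V_n},\qquad \theta=\frac{\max_cV(A_c)}{\sum_cV(A_c)},
\]
with $\theta=0$ if $\kappa=0$. It is a \emph{cycle packing} if every $A_c$ is a cycle of $G$. Supports are ranked by $V(A_c)$.

Let $v_c$ be the unit vector along $\Pi_{\mathcal Z_{A_c}}x$. Under $\beta=\beta_0$ the scores $U_c=v_c'(Y-x\beta_0)$ are independent and symmetric, so flipping their signs gives an exact test. The default statistic is $|\sum_cV(A_c)^{1/2}U_c|$. Suppose that the errors have a common variance and bounded fourth moments, that $\theta\to0$ and $\sum_cV(A_c)\to\infty$, and that the largest share $\lambda_n$ of $V_n$ held by one observation tends to zero. Then $\lim\kappa$ is the Pitman efficiency of this test relative to the Gaussian oracle \citep[Theorem~3.11]{H}.

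\begin{definition}[Splitting problem; {\citealp[Appendix~E]{H}}]
Given a design whose graph is one biconnected block, a count $N$ and a bound $\tau$, partition the observations into $N$ supports with $\theta\le\tau$ and $\kappa$ as large as possible.
\end{definition}

Our lower bounds allow the algorithm to return any number of supports and to discard observations. They use only designs of the following kind.

\begin{definition}[Mover panels and splittable designs]
A \emph{mover panel} is a design in which every worker is observed in two periods at different firms, every firm appears in at most three observations, the treatment is binary, and $G$ is one block. A design is \emph{$(N,\zeta)$-splittable} if it has $N$ edge-disjoint cycles with
\[
(1-\zeta)V_n/N\le V(A_c)\le(1+\zeta)V_n/N,\qquad c=1,\ldots,N,
\]
and these bounds persist however the remaining observations are distributed among them.
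\end{definition}

A splittable design has a cycle packing, and also a partition, with $\kappa\ge1-\zeta$ and $\theta\le(1+\zeta)/\{(1-\zeta)N\}$. We call two classes of designs NP-hard to distinguish if a polynomial-time map sends satisfiable 3-CNF formulas into the first and unsatisfiable ones into the second. A \emph{rule} is a deterministic polynomial-time algorithm that maps $(x,D)$ to a support system.

\section{Limits on polynomial-time splitting}

\subsection{A fixed number of supports}

\begin{theorem}[Polynomial gap]\label{thm:few}
Fix $\gamma,\zeta\in(0,1)$ and one of the following:
\begin{enumerate}[label=(\alph*)]
\item $k=2$, an even $N\ge2$, and $J=N/2$;
\item an integer $k\ge2$, a number $\rho\in(1,k)$, any $N$ sufficiently large given $(k,\rho)$, and $J=\lfloor N/\rho\rfloor$.
\end{enumerate}
It is NP-hard to distinguish $(N,\zeta)$-splittable mover panels from mover panels in which, for every support system, the supports outside the $J$ largest have total capture ratio at most $n^{-1/(k-1)+\gamma}$.
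\end{theorem}
\seeapp

In the second class of designs, a system with $\theta\le\tau<1/J$ has $\kappa\le n^{-1/(k-1)+\gamma}/(1-\tau J)$. This gives the following answer to the approximation question.

\begin{corollary}[Inapproximability of splitting]\label{cor:split}
Let $\gamma>0$.
\begin{enumerate}[label=(\alph*)]
\item For every $\tau\in(0,1)$ other than $1/2$ there is an $N$ such that the splitting problem with fixed parameters $(N,\tau)$ is NP-hard to approximate within $n^{1-\gamma}$.
\item For every integer $k\ge2$ and $\rho\in(1,k)$ there are $(N,\tau)$ for which it is NP-hard to approximate within $n^{1/(k-1)-\gamma}$, even if the algorithm need only achieve $\theta\le\rho\tau$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), choose an even $N$ with $1/N<\tau<2/N$. For (b), use part (b) of the theorem with some $\rho'\in(\rho,k)$, and choose $1/N<\tau<\rho'/(\rho N)$. In both cases take $\zeta$ small enough that splittable designs meet the bound $\tau$, and apply the theorem with a smaller $\gamma$.
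\end{proof}

\begin{corollary}[Power at the $5\%$ level]\label{cor:power}
Suppose $\mathrm P\ne\mathrm{NP}$, let the errors be independent $N(0,\sigma^2)$, and put $h_n=|\beta-\beta_0|\sqrt{V_n}/\sigma$. For every rule and every $\gamma>0$ there is a sequence of mover panels with $n\to\infty$ on which both of the following hold.
\begin{enumerate}[label=(\alph*)]
\item The $5\%$ sign-flip test on some packing of six cycles has power tending to one whenever $h_n\to\infty$.
\item Every $5\%$ sign-flip test on the scores chosen by the rule, with any statistic, has power at most $0.4+o(1)$ whenever $h_n\le n^{1/2-\gamma}$.
\end{enumerate}
\end{corollary}
\seeapp

\subsection{Many supports and Pitman efficiency}

Theorem~\ref{thm:few} compares the rule with a competitor whose balance is better by a bounded factor. The efficiency theory asks only that $\theta\to0$, so a rule might settle for far fewer supports than the design allows. The next result limits that strategy.

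\begin{theorem}[Gap under arbitrary relaxation of balance]\label{thm:many}
There are absolute constants $C_0,\tau_0>0$ with the following property. Fix $\tau\in(0,\tau_0]$, $\zeta\in(0,1)$ and an integer $N\ge1/\tau$. It is NP-hard to distinguish $(N,\zeta)$-splittable mover panels from mover panels in which
\begin{equation}\label{eq:no}
\kappa\le C_0\{\log(1/\tau)\}^{-1/3}
\end{equation}
for every support system with $\theta\le\tau$ and for every cycle packing. For any fixed $\gamma>0$ one can instead have $N\ge n^{1-\gamma}$, by a randomized reduction that succeeds with probability at least $2/3$.
\end{theorem}
\seeapp

\begin{corollary}[No efficiency guarantee]\label{cor:eff}
Suppose $\mathrm P\ne\mathrm{NP}$. For every $\epsilon>0$ there is a $\tau>0$ such that every rule has a sequence of mover panels with $\lambda_n\to0$ and $V_n\to\infty$ on which
\begin{enumerate}[label=(\alph*)]
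\item some cycle packings have $\theta\to0$ and $\kappa\to1$;
\item each system returned by the rule has $\theta>\tau$ or $\kappa\le\epsilon$.
\end{enumerate}
\end{corollary}
\seeapp

On these designs an exact cycle test is fully efficient. Along any subsequence on which the rule achieves $\theta\to0$, its Pitman efficiency is at most $\epsilon$.

\subsection{Cycle packing without balance}

Letting $\tau$ be small in Theorem~\ref{thm:many} shows that the capture of the best cycle packing has no constant-factor approximation unless $\PNP$. The polynomial gaps of Theorem~\ref{thm:few}, however, do not extend to this problem.

\begin{proposition}[Logarithmic approximation]\label{prop:alg}
For every two-way design with rational $x$ and $V_n>0$, a polynomial-time algorithm returns a cycle packing whose capture is at least $3/(8\lceil\frac12\log_2n\rceil)$ times that of the best cycle packing.
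\end{proposition}
\seeapp

The algorithm solves one minimum-cost flow problem for each dyadic scale of the average treatment contrast along a cycle. It gives no control of $\theta$.

\section{The hard designs}\label{sec:designs}

The lemmas of this section are proved in Appendix~\ref{app}.

\subsection{Labelled graphs}

Let $\Gamma$ be an oriented multigraph whose edges have integer lengths $R_e\ge1$ and integer labels $0\le w_e\le R_e$. Replace each edge by a directed path with $R_e$ steps. The vertices are firms, and each step is a worker who moves from its tail to its head. On the path for $e$, exactly $w_e$ workers are treated in their second period. All other observations are untreated. Thus $n=2\sum_eR_e$.

A vector $q$ satisfies $q'D=0$ exactly when there is a circulation $z$ on $\Gamma$ such that $q$ has entries $(-z_e/2,z_e/2)$ for every worker on $e$. An edge can therefore carry flow within a support only if all its observations belong to that support, and we identify a support with its set of complete edges. Since $V(A)=\max_{q\in\mathcal Z_A}(2q'x-\|q\|^2)$,
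\begin{equation}\label{eq:cap}
2V(A)=\capt(A):=\max_z\sum_{e\in A}(2w_ez_e-R_ez_e^2),
\end{equation}
where $z$ ranges over circulations on $A$. Circulations are orthogonal to gradients, so every function $p$ on the vertices gives
\begin{equation}\label{eq:dual}
\capt(A)\le\sum_{e\in A}(w_e-\nabla p_e)^2/R_e .
\end{equation}
Identifying vertices can only increase $\capt$. It is additive over graphs that are disjoint apart from one common vertex.

\subsection{The switch}

Let $\Phi$ be a formula with $m$ clauses, each on three distinct variables. A \emph{clash} is a pair $\{a,b\}$ of occurrences of opposite literals. We assume that there is a clash, since otherwise $\Phi$ is trivially satisfiable. The switch consists of two chains.

The \emph{guard chain} has a hexagon for each clash $\{a,b\}$, formed by two paths of three edges between two \emph{junction} vertices. Call the middle edges of these paths $e_{ab}$ and $e_{ba}$. Single edges between junctions connect the hexagons in series. The first and last junctions are the terminals of the chain.

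The \emph{choice chain} has four vertices $s,s',t',t$ for each clause, with edges $ss'$ and $t't$. It also has a route for each literal of the clause: one from $s$ to $t$ and two from $s'$ to $t'$. The route of occurrence $a$ runs through every edge $e_{ab}$, with a new edge before, between and after these. If $a$ is in no clash, its route is one new edge. Single edges from $t$ to the next $s$ connect the clauses in series. The first $s$ and the last $t$ are the terminals.

The switch has $O(m^2)$ edges. Its four terminals have degree two and all other vertices have degree three.

\begin{lemma}[Switch]\label{lem:switch}
The formula $\Phi$ is satisfiable if and only if the switch contains two vertex-disjoint paths, one joining the guard terminals within the guard chain and one joining the choice terminals.
\end{lemma}

\subsection{Rings and levels}

Let $H$ be a connected simple graph on $N\ge2$ vertices with maximum degree at most $\Delta$. We call its vertices \emph{rings}. Give each ring $i$ a \emph{level} $\ell(i)\in\{0,\ldots,k-1\}$, with adjacent rings at different levels.

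For every edge $ij$ of $H$ take a separate switch $S_{ij}$. Assign its guard chain to the ring of lower level and its choice chain to the other. For each ring $i$, connect the terminals of its $\deg(i)$ chains in a cyclic series by $\deg(i)$ new edges, called the \emph{links} of $i$. Designate one of them as the \emph{signal edge} of $i$. This defines $\Gamma$, with arbitrary orientations.

A link has the level of its ring. Within a switch, the edges of the guard chain have the lower of the two levels and all other edges have the higher. Let $K\ge100$ be an integer at least as large as the number of edges in the links and switches of any one ring; a value of order $\Delta m^2$ suffices. Let $B\ge K$ be an integer, and put
\[
r_\ell=(KB)^{2\ell},\qquad \omega_\ell=K(KB)^\ell,\qquad\text{so that}\qquad
\omega_\ell^2=K^2r_\ell,\quad r_{\ell+1}=B^2\omega_\ell^2 .
\]
A signal edge of level $\ell$ has label $\omega_\ell$ and length $\omega_\ell^2$. Every other edge of that level has label zero and length $r_\ell$. Each signal edge thus contributes at most one to \eqref{eq:cap}. The graph has at most $NK$ edges, and
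\begin{equation}\label{eq:size}
n\le2NK^3(KB)^{2(k-1)} .
\end{equation}

\begin{lemma}[Satisfiable formulas]\label{lem:yes}
The design is a mover panel with $(1-2/K)N\le\capt(\Gamma)\le N$ and $\lambda_n\le3/K$. If $\Phi$ is satisfiable, it is $(N,3/K)$-splittable.
\end{lemma}

For the converse direction, let $P$ be a subgraph of $\Gamma$, possibly with some vertices identified. A signal edge is \emph{closed in $P$} if it lies on a cycle of $P$ with no edge of higher level. Such a cycle is a \emph{witness}; loops count as cycles. Write $\cl(P)$ for the number of closed signal edges and $|P|$ for the number of edges.

\begin{lemma}[Separation of scales]\label{lem:scale}
If $P$ has at most $\mu$ signal edges at each level, then
\[
\capt(P)\le2\cl(P)+8\mu^2|P|/B^2 .
\]
\end{lemma}

For an edge set $A$ of $\Gamma$, let $I(A)$ be the set of rings with a link in $A$. Call a cycle $C$ \emph{local} if the edges $ij$ of $H$ with $i,j\in I(C)$ whose switches meet $C$ form a forest.

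\begin{lemma}[Unsatisfiable formulas]\label{lem:local}
\emph{(a)} A local cycle $C$ contains all links of every ring in $I(C)$.
\emph{(b)} If $\Phi$ is unsatisfiable and the signal edges of $i$ and $j$ have edge-disjoint local witnesses, then $i$ and $j$ are not adjacent in $H$.
\end{lemma}

We therefore want the independence number $\ind(H)$ to be small, and small subgraphs of $H$ to be nearly forests. A random graph, altered as in \citet{Erdos}, has both properties. For $\epsilon>0$ put
\begin{equation}\label{eq:par}
d=\lceil\epsilon^{-5/4}\rceil,\qquad\Delta=2d+2,\qquad\eta=\epsilon/\Delta,\qquad\delta=\exp(-\epsilon^{-3}).
\end{equation}

\begin{lemma}[Host graphs; standard]\label{lem:host}
For every sufficiently small $\epsilon$ and every $N\ge\delta^{-2}$, one can sample in polynomial time a graph on $N$ vertices with maximum degree at most $2d$ that has the following properties with probability at least $2/3$.
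\begin{enumerate}[label=(\alph*)]
\item Any two disjoint sets of at least $\epsilon N$ vertices are joined by an edge.
\item Every cycle is longer than $2/\eta$.
\item Every subgraph on $v\le\delta N$ vertices becomes a forest after deleting at most $\eta v$ edges.
\end{enumerate}
\end{lemma}

To make such a graph connected, choose a vertex in each component and join these vertices by a path. The new edges are bridges. This step preserves (a)--(c) and $k$-colorability for $k\ge2$, and leaves the maximum degree at most $\Delta$.

\section{Discussion}

\paragraph{Summary.} The capture ratio of a proposed system is easy to compute, but the best balanced value is hard even to approximate. A low reported $\kappa$ may thus reflect the search for supports, and need not mean that the design lacks good ones. Equal variances are a special case of the variance-weighted objective in \citet{H}, so both lower bounds apply to that objective too. The results concern worst-case designs containing long chains of small firms, and \eqref{eq:no} is informative only for very small $\tau$. They do not predict performance on typical networks, and they do not cover exact tests built without disjoint supports.

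\paragraph{Relation to existing methods.} \citet{H} notes that weighted cycle packing is NP-hard in general and proposes a heuristic without an approximation ratio. Maximizing the \emph{number} of edge-disjoint cycles is APX-hard \citep{CPR}, is approximable within $O(\sqrt{\log n})$ \citep{KNSVY}, and is quasi-NP-hard to approximate within $(\log n)^{1/2-\gamma}$ \citep{FS}. Those results do not address capture. One long cycle can be worth many short ones, and merging supports never lowers capture, so the balance constraint is central. Strong inapproximability is also known for A- and E-optimal design under partition constraints \citep{BX}. There the criterion depends on an information matrix built from arbitrary vectors, whereas here there is one binary regressor.

The switch follows the two-commodity construction of \citet{EIS}. It is related to the result of \citet{ET} that two disjoint paths are hard to find when one must be shortest. In our reduction the length restriction is not imposed on the algorithm. It arises because a long contrast has a large variance.

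\paragraph{Open problems.} We do not know whether the exponent $1/(k-1)$ in Theorem~\ref{thm:few} or the dependence on $\tau$ in Theorem~\ref{thm:many} is optimal. For cycle packing, the best ratio lies between an unbounded function and $O(\log n)$, unless $\PNP$. It would also be useful to find checkable conditions on a mobility network under which balanced splitting has a constant-factor approximation.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:switch} (Switch)}

Given a satisfying assignment, let the choice path follow the route of one true literal in each clause. It uses at most one middle edge of each hexagon. The guard path takes an unused side of each hexagon.

Conversely, suppose the two paths exist. The guard path visits every junction and one full side of every hexagon. Every guard edge other than a middle edge touches a junction, so the second path stays in the choice chain. To pass a clause it must traverse a whole route. If two traversed routes clashed, this path would meet both sides of a hexagon and hence the guard path. The traversed literals are therefore consistent, and setting them true satisfies $\Phi$. \qed

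\subsection{Proof of Lemma~\ref{lem:yes} (Satisfiable formulas)}

Every vertex of $\Gamma$ has degree three. Each edge in the links and chains of a ring lies on a cycle with its signal edge, so these edges lie in one block. The chains of adjacent rings share an edge, and $H$ is connected. Hence $\Gamma$ is one block and the design is a mover panel.

Taking $p=0$ in \eqref{eq:dual} bounds $\capt(A)$ by the number of signal edges in $A$. In particular $\capt(\Gamma)\le N$.

For each ring $i$ choose a cycle through its links and its own chains. Apart from the signal edge it has at most $K$ edges, each of length at most $r_{\ell(i)}$. Send flow $1/\omega_{\ell(i)}$ around it in the direction of the signal edge, and let $z^0$ be the sum of these flows. Each signal edge contributes one to \eqref{eq:cap}. Every other edge is on at most two of the cycles, so these edges cost at most $2\sum_iKr_{\ell(i)}/\omega_{\ell(i)}^2=2N/K$ in total. This gives the lower bound.

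Let $z^*$ be the maximizer in \eqref{eq:cap} for $\Gamma$. The objective is quadratic, so $\sum_eR_e(z_e^*-z_e^0)^2$ is the difference of the two objective values, at most $2N/K$. Since $|z_e^0|\le2/K$, we get $(z_e^*)^2\le5N/K$. The residualized treatment has entries $\pm z_e^*/2$, and hence $\lambda_n=\max_e(z_e^*)^2/\{2\capt(\Gamma)\}\le3/K$.

If $\Phi$ is satisfiable, the paths in the first part of the proof of Lemma~\ref{lem:switch} make the $N$ cycles disjoint. Each has $\capt\ge\omega_\ell^2/(\omega_\ell^2+Kr_\ell)\ge1-1/K$. After any remaining edges are added, each still has one signal edge, so $1-1/K\le\capt\le1$. Comparing with $\capt(\Gamma)/N$ proves splittability. \qed

\subsection{Proof of Lemma~\ref{lem:scale} (Separation of scales)}

Let $e$ be a signal edge of level $\ell$ that is not closed. It is a bridge in the subgraph of $P$ formed by edges of level at most $\ell$. Let $p^e$ equal $\omega_\ell$ on the side of this bridge containing its head, and zero elsewhere. The gradient of $p^e$ equals $\omega_\ell$ on $e$, vanishes on all other edges of level at most $\ell$, and has absolute value at most $\omega_\ell$ on the rest.

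Let $p$ be the sum of these functions. On an edge of level $\ell$, the signal edges of lower level contribute at most $\mu\sum_{\ell'<\ell}\omega_{\ell'}\le2\mu\sqrt{r_\ell}/B$ to $|\nabla p|$. Apart from this contribution, $w-\nabla p$ equals $\omega_\ell$ on a closed signal edge and zero on any other edge. All edges of level $\ell$ have length at least $r_\ell$. Now apply \eqref{eq:dual} and $(a+b)^2\le2a^2+2b^2$. \qed

\subsection{Proof of Lemma~\ref{lem:local} (Unsatisfiable formulas)}

(a) There is nothing to prove for a ring with one link. Otherwise suppose that $C$ contains a link of $i$ ending at $S_{ij}$. It suffices to show that $C$ contains the other link of $i$ at $S_{ij}$, since the argument can then be repeated around the ring. If $j\notin I(C)$, that link is the only way for $C$ to leave the switch.

If $j\in I(C)$, delete $ij$ from the forest in the definition of a local cycle, and let $W$ be the component containing $j$. Let $\mathcal S$ be the union of the switches that meet $C$ and are incident with a ring in $W$. A link of $C$ belonging to a ring in $W$ has both ends in $\mathcal S$. A link of $C$ belonging to another ring can have an end in $\mathcal S$ only at $S_{ij}$, because $ij$ is the only forest edge leaving $W$. So the given link crosses the boundary of $\mathcal S$, and the other link of $i$ at $S_{ij}$ is the only further edge by which $C$ can cross it. A cycle crosses every boundary an even number of times, which proves the claim.

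(b) Suppose $i$ and $j$ are adjacent with $\ell(i)<\ell(j)$, and let $C_i,C_j$ be the witnesses. They are vertex-disjoint, because they are edge-disjoint and all degrees are three. By (a), $C_i$ contains all links of $i$ and $C_j$ all links of $j$. Thus $C_i$ meets $S_{ij}$ in a path between the guard terminals, and $C_j$ meets it in a path between the choice terminals. The first path has no edge of level $\ell(j)$, so it lies in the guard chain. Lemma~\ref{lem:switch} now shows that $\Phi$ is satisfiable. \qed

\subsection{Proof of Lemma~\ref{lem:host} (Host graphs)}

For small $\epsilon$,
\begin{equation}\label{eq:small}
2d(4d)^{2/\eta}\le\delta^{-1/2},
\end{equation}
because the logarithm of the left side is $O(\epsilon^{-9/4}\log(1/\epsilon))$. Include each possible edge independently with probability $d/N$. We bound three probabilities.

First, put $a=\lceil\epsilon N/2\rceil$. The expected number of pairs of disjoint $a$-sets with no edge between them is at most $(2e/\epsilon)^{2a}\exp(-d\epsilon a/2)\le0.1$.

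Second, let $W$ contain all vertices of degree above $2d$ and one vertex from each cycle of length at most $2/\eta$. The latter can be chosen greedily. By Chernoff's inequality and \eqref{eq:small},
\[
\mathbb E|W|\le Ne^{-d/3}+\sum_{t\le2/\eta}d^t\le Ne^{-d/3}+\delta^{-1/2}\le\epsilon N/40 .
\]
So $|W|\le\epsilon N/4$ except with probability $0.1$.

Third, for $1\le v\le\delta N$ put $u=\lceil\eta v/2\rceil$. The expected number of $v$-sets spanning at least $v+u$ edges is at most
\[
\Big(\frac{eN}{v}\Big)^v\Big(\frac{edv}{2N}\Big)^{v+u}
\le(4d)^v(2d\delta)^u\le\delta^{u/2},
\]
using $v\le2u/\eta$ and \eqref{eq:small}. Each $u$ arises from at most $2/\eta+1$ values of $v$, so the sum over $v$ is at most $0.1$.

Delete all edges incident with $W$. The degree bound and (b) always hold. Outside the three exceptional events, (a) holds because a set of size $\epsilon N$ has at least $a$ vertices outside $W$. A connected subgraph on $v\le\delta N$ vertices then has cycle rank at most $\lceil\eta v/2\rceil$, which is at most $\eta v$ if $v\ge2/\eta$. A smaller one is a tree by (b). Summing over components gives (c). \qed

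\subsection{Proof of Theorem~\ref{thm:few} (Polynomial gap)}

\emph{Step 1: the host.} In case (a), let $H$ be a path on $N$ vertices with alternating levels. Then $\ind(H)=J$ and every cycle of $\Gamma$ is local.

In case (b), take a graph from Lemma~\ref{lem:host} with $(k+2)\epsilon\le1/\rho-1/k$. Divide its vertices into $k$ classes of size at most $\lceil N/k\rceil$, delete the edges within classes, and join the components as described after the lemma. The resulting graph $H$ is $k$-colorable, which supplies the levels. An independent set has $\epsilon N$ or more vertices in at most one class, so $\ind(H)\le N/k+(k+1)\epsilon N$.

A nonlocal cycle of $\Gamma$ contains links of more than $2/\eta$ rings, by property (b) of the host. There are at most $\Delta N$ links. Hence a family of edge-disjoint nonlocal cycles has at most $\eta\Delta N/2\le\epsilon N$ members.

\emph{Step 2: the gap.} Take $K\ge\max\{3/\zeta,16N^2\}$ and $B=K^b$, for a fixed integer $b$ chosen below. By \eqref{eq:size},
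\[
n\le K^{2b(k-1)+2k+2},
\]
so the reduction takes polynomial time. Lemma~\ref{lem:yes} handles satisfiable formulas.

Suppose $\Phi$ is unsatisfiable and fix a support system. From each support with a closed signal edge choose one such edge and one witness. By Lemma~\ref{lem:local}(b), the rings whose chosen witnesses are local form an independent set. By Step~1, at most $J$ supports therefore have a closed signal edge.

Lemma~\ref{lem:scale} with $\mu=N$ bounds the total $\capt$ of all other supports by $8N^3K/B^2$. Since $\capt(\Gamma)\ge N/2$, their total capture ratio is at most
\[
\frac{16N^2K}{B^2}\le K^{2-2b}\le n^{-(2b-2)/\{2b(k-1)+2k+2\}} .
\]
For large $b$ this is at most $n^{-1/(k-1)+\gamma}$. The bound also holds for the supports outside the $J$ largest. \qed

\subsection{Proof of Theorem~\ref{thm:many} (Gap under arbitrary relaxation of balance)}

\emph{Step 1: the design.} Put $\epsilon=\{2/\log(1/\tau)\}^{1/3}$, so that $\tau=\delta^2$ in \eqref{eq:par}. Choose $\tau_0$ so small that Lemma~\ref{lem:host} applies and $3\Delta\delta\le\epsilon\le1$. Let $H$ be the graph of that lemma with its components joined. Property (a) gives $\ind(H)\le3\epsilon N$.

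Put $g=\lceil1+\Delta/\eta\rceil$. Assign levels greedily so that distinct rings at distance at most $g$ have different levels. This uses $k\le\Delta^{g+1}$ levels, a bound that does not depend on $N$. Take $B=K\ge\max\{3/\zeta,8/\epsilon\}$. By \eqref{eq:size}, $n\le2NK^{4k}$. Lemma~\ref{lem:yes} handles satisfiable formulas, so suppose from now on that $\Phi$ is unsatisfiable.

Fix a support system. Since its supports are disjoint and there are at most $\Delta N$ links,
\begin{equation}\label{eq:links}
\sum_A|I(A)|\le\Delta N .
\end{equation}
Call $A$ \emph{small} if $|I(A)|\le\delta N$ and \emph{large} otherwise. There are at most $\Delta/\delta$ large supports.

\emph{Step 2: cutting a small support into pieces.} Let $A$ be small and $v=|I(A)|$. Delete at most $\eta v$ edges from the induced graph $H[I(A)]$ to leave a forest, and root its trees. Repeatedly take a deepest nonroot vertex whose subtree has at least $1/\eta$ vertices, and cut off that subtree. This deletes at most $\eta v$ more edges and leaves trees with at most $g$ vertices. Let $X_A$ be the set of all deleted edges, so $|X_A|\le2\eta v$. The rings in any one remaining tree have distinct levels.

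For each remaining tree $T$, let the piece $P_T$ consist of the edges of $A$ that are links of rings in $T$, or lie in a switch $S_{ij}$ with $i\in T$ and $ij\notin X_A$. Let $\partial_T$ be the set of its vertices that lie in switches of $X_A$. These are terminals and are leaves of $P_T$. Each terminal is the end of one link, so $\sum_T|\partial_T|\le4|X_A|$.

Identify all vertices of all switches of $X_A$ into one vertex, and write $\bar P_T$ for the image of $P_T$. The images are disjoint apart from this vertex. The other edges of $A$ have label zero and form loops or separate components. Hence
\[
\capt(A)\le\sum_T\capt(\bar P_T).
\]

We claim that $\cl(\bar P_T)\le\cl(P_T)+|\partial_T|$. Insert the edges of $P_T$ in order of increasing length. There is at most one signal edge at each level, and it is the last edge of that level. It is therefore closed exactly when its ends are already connected at insertion. If it is closed in $\bar P_T$ but not in $P_T$, it merges two components that both meet $\partial_T$. This can happen at most $|\partial_T|$ times, proving the claim. Lemma~\ref{lem:scale} with $\mu=1$ now gives
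\begin{equation}\label{eq:piece}
\capt(A)\le2\sum_T\cl(P_T)+16\eta|I(A)|+8|A|/K^2 .
\end{equation}

\emph{Step 3: counting closed signal edges.} Let $F$ be the set of rings whose signal edge is closed in a piece $P_T$ of some small support. Each signal edge lies in at most one piece. A witness in $P_T$ avoids the leaves $\partial_T$, so it avoids the switches of $X_A$ and is local.

By Lemma~\ref{lem:local}(b), members of $F$ from different supports are not adjacent in $H$. By Lemma~\ref{lem:local}(a), the witness for a member of $F$ contains all links of that ring. The ring is therefore incident with no edge of $X_A$, where $A$ is its support. So members of $F$ from one support induce a forest. It follows that $H[F]$ is a forest, and $|F|\le2\ind(H)\le6\epsilon N$. Summing \eqref{eq:piece} and using \eqref{eq:links},
\begin{equation}\label{eq:smallsum}
\sum_{A\text{ small}}\capt(A)\le12\epsilon N+16\eta\Delta N+8N/K\le29\epsilon N .
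\end{equation}

\emph{Step 4: large supports.} If $\theta\le\tau$, the large supports hold at most a fraction $\tau\Delta/\delta=\Delta\delta\le1/2$ of the total $\capt$. By \eqref{eq:smallsum} the total is at most $58\epsilon N$.

Suppose instead that the system is a cycle packing, and consider a cycle with $t$ links. Consecutive links end in the same switch, so they belong to equal or adjacent rings. Each level therefore occurs on at most $1+t/g$ of its signal edges. A circulation on the cycle has a constant absolute value $f$, and a signal edge of level $\ell$ contributes at most $(2u_\ell-u_\ell^2)_+$, where $u_\ell=\omega_\ell f$. These terms vanish when $u_\ell\ge2$, and the $u_\ell$ grow by a factor of at least four. Their sum over levels is thus at most $1+4\sum_{j\ge1}4^{-j}<3$. The cycle has $\capt\le3(1+t/g)$, and the large cycles together contribute at most
\[
3\Delta/\delta+3\Delta N/g\le2\epsilon N .
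\]
Here we used $N\ge\delta^{-2}$ and $g\ge\Delta/\eta$. The total is at most $31\epsilon N$.

Since $\capt(\Gamma)\ge0.98N$, in both cases $\kappa\le60\epsilon$. This is \eqref{eq:no} with $C_0=76$.

\emph{Step 5: running time.} For fixed $N$, the graph $H$ is a fixed finite object, so the reduction is deterministic and polynomial. For the last assertion, take $N=K^b\ge1/\tau$ with $b$ a large constant and sample $H$. The choice of $K$ does not depend on $N$. Then $n\le2NK^{4k}$ is polynomial in $m$, and $N\ge n^{1-\gamma}$ for large $b$. \qed

\subsection{Proofs of Corollaries~\ref{cor:power} and~\ref{cor:eff} (Power and efficiency)}

Each $V(A)$ is rational and computable in polynomial time. With rational thresholds and exponents, we can therefore check whether the output of a rule obeys the bounds proved for unsatisfiable formulas. If it violated them for all sufficiently large satisfiable formulas, running the rule and this check would decide 3-SAT. Thus, if $\mathrm P\ne\mathrm{NP}$, each reduction produces arbitrarily large splittable designs on which the output of the rule obeys those bounds.

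For Corollary~\ref{cor:eff}, choose a rational $\tau$ for which the right side of \eqref{eq:no} is below a rational number at most $\epsilon$. Apply the preceding observation with $\zeta=1/N$ for each $N\ge1/\tau$, and let $N\to\infty$. Splittability gives (a). Lemma~\ref{lem:yes} gives $\lambda_n\le1/N$ and $V_n\ge N/4$.

For Corollary~\ref{cor:power}, we may take $\gamma<1$ rational. Apply the observation to Theorem~\ref{thm:few}(a) with $N=6$ and $\zeta=1/2$. The scores of any system are independent normal variables with variance $\sigma^2$ and means $(\beta-\beta_0)V(A_c)^{1/2}$. The six cycles have $V(A_c)\ge V_n/12$. If $h_n\to\infty$, their scores all have the same sign with probability tending to one, and the $p$-value is then $2^{-5}<0.05$. This proves (a).

For the rule's system, let $Q$ be the law of the scores after the means of all but the three largest supports are set to zero. The total variation distance from the true law to $Q$ is at most $h_nn^{(-1+\gamma)/2}\le n^{-\gamma/2}$. Averaging $Q$ over sign changes of these three scores gives a sign-invariant law $Q_0$ with $Q\le8Q_0$. A $5\%$ sign-flip test rejects with probability at most $0.05$ under $Q_0$, and hence at most $0.4$ under $Q$. This proves (b). \qed

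\subsection{Proof of Proposition~\ref{prop:alg} (Logarithmic approximation)}

Orient $G$ from workers to firms, so that $\{z:z'D=0\}$ is its circulation space. Let $z_C$ be the $\pm1$ vector of a cycle $C$, signed so that $\mu_C=x'z_C/|C|\ge0$. Then $V(C)=|C|\mu_C^2$. For $t>0$ put
\[
\Psi(t)=\max\{2t\,x'z-t^2\|z\|_1:\ z'D=0,\ \|z\|_\infty\le1\}.
\]
This is a minimum-cost circulation problem with two opposite unit-capacity arcs for each observation. An integral optimum can be found in polynomial time \citep{Tardos}. It decomposes into edge-disjoint cycles that follow its signs. Since $(x'z_C)^2/|C|\ge2t|x'z_C|-t^2|C|$, this packing has $\sum_CV(C)\ge\Psi(t)$.

Compute $\mu^*=\max_C\mu_C>0$ by the cycle-mean algorithm of \citet{Karp}, with arc weights $\pm x_i$. Traversing one observation in both directions has mean zero, so it does not affect the maximum. Let $\mathrm{OPT}$ be the largest value of $\sum_CV(C)$ over cycle packings. Then $\mathrm{OPT}\ge2(\mu^*)^2$. In an optimal packing, cycles with $\mu_C<\mu^*/\sqrt n$ contribute at most $(\mu^*)^2\le\mathrm{OPT}/2$.

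Put $M=\lceil\frac12\log_2n\rceil$ and $t_j=2^{-j}\mu^*$ for $j=1,\ldots,M$. For some $j$, the cycles of this packing with $\mu_C\in[t_j,2t_j]$ contribute at least $\mathrm{OPT}/(2M)$. The sum of their vectors $z_C$ is feasible for $\Psi(t_j)$, and $2t_j\mu_C-t_j^2\ge\frac34\mu_C^2$ for each of them. Hence $\Psi(t_j)\ge3\,\mathrm{OPT}/(8M)$. Return the best of the $M$ packings. \qed

\begin{thebibliography}{99}
\small
\bibitem[Andrews and Zhang(2005)]{AZ} Andrews, M. and Zhang, L. (2005). Hardness of the undirected edge-disjoint paths problem. \emph{Proceedings of the 37th ACM Symposium on Theory of Computing}.
\bibitem[Bansal and Xu(2026)]{BX} Bansal, N. and Xu, Y. (2026). Hardness of A/E-design under partition constraints. arXiv:2608.05468.
\bibitem[Caprara et~al.(2003)]{CPR} Caprara, A., Panconesi, A. and Rizzi, R. (2003). Packing cycles in undirected graphs. \emph{Journal of Algorithms} 48, 239--256.
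\bibitem[Eilam-Tzoreff(1998)]{ET} Eilam-Tzoreff, T. (1998). The disjoint shortest paths problem. \emph{Discrete Applied Mathematics} 85, 113--138.
\bibitem[Erd\H{o}s(1959)]{Erdos} Erd\H{o}s, P. (1959). Graph theory and probability. \emph{Canadian Journal of Mathematics} 11, 34--38.
\bibitem[Even et~al.(1976)]{EIS} Even, S., Itai, A. and Shamir, A. (1976). On the complexity of timetable and multicommodity flow problems. \emph{SIAM Journal on Computing} 5, 691--703.
\bibitem[Friggstad and Salavatipour(2011)]{FS} Friggstad, Z. and Salavatipour, M.~R. (2011). Approximability of packing disjoint cycles. \emph{Algorithmica} 60, 395--400.
\bibitem[Guruswami et~al.(2003)]{GKRSY} Guruswami, V., Khanna, S., Rajaraman, R., Shepherd, B. and Yannakakis, M. (2003). Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems. \emph{Journal of Computer and System Sciences} 67, 473--496.
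\bibitem[Halkiewicz(2026)]{H} Halkiewicz, S.~M.~S. (2026). Exact inference in fixed-effect regressions with concentrated identifying variation. arXiv:2608.04839.
\bibitem[Karp(1978)]{Karp} Karp, R.~M. (1978). A characterization of the minimum cycle mean in a digraph. \emph{Discrete Mathematics} 23, 309--311.
\bibitem[Krivelevich et~al.(2007)]{KNSVY} Krivelevich, M., Nutov, Z., Salavatipour, M.~R., Verstra\"ete, J. and Yuster, R. (2007). Approximation algorithms and hardness results for cycle packing problems. \emph{ACM Transactions on Algorithms} 3(4).
\bibitem[Pouliot(2026)]{Pouliot} Pouliot, G.~A. (2026). An exact $t$-test. As cited in Halkiewicz (2026).
\bibitem[Tardos(1985)]{Tardos} Tardos, \'E. (1985). A strongly polynomial minimum cost circulation algorithm. \emph{Combinatorica} 5, 247--255.
\end{thebibliography}

\end{document}
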